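# Identification of Partial Threshold Functions at the Information Theoretic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A threshold gate with known threshold $t$ has $n$ inputs, of which an unknown set of exactly $k$ is connected, $1\le t\le k<n$. This set is to be identified deterministically by adaptive membership queries. Put $\tau=\min\{t,k-t+1\}$. We prove that there is an absolute constant $C$ such that $(1+o(1))\log\binom nk$ queries suffice in the worst case whenever $n-k\to\infty$ and $\tau\ge Cn/(n-k)$. In particular, one fixed threshold attains the information theoretic bound asymptotically at every constant density $k/n\le 1/2$, which is known to be impossible for disjunctions. At constant density $p\in(0,1)$, our requirement of a threshold of order $1/(1-p)$ is optimal up to the constant factor. We also show that the query complexity is $\Theta\big(\log\binom nk+k/\tau\big)$ for all $1\le t\le k<n$.

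**Key words:** Threshold functions, attribute-efficient learning, threshold group testing, coin weighing.

## 1 Introduction

Uehara, Tsuchida, and Wegener [14] studied how many membership queries are needed to find the $k$ essential variables of a gate on $n$ variables when the other variables have been replaced by zero. Their benchmark is the information theoretic lower bound $\log\binom nk$. For threshold gates with $k\le n/2$ they came within a constant factor of it, whatever the threshold. They asked what role the threshold plays for $k>n/2$, and answered this for disjunctions, for threshold $n/2$, and for $k=n-1$. The same problem was later studied as threshold group testing without a gap [4].

For $k=o(n)$ the information theoretic bound is asymptotically exact [10, 14]. At a constant density $p=k/n$ the situation changes, because a fraction of a query lost for each essential variable affects the leading term. The splitting algorithms for disjunctions [2, 10] have upper bounds with such a loss, and so does the threshold algorithm of [14]. Aldridge [1] obtains a factor below $1.11$ for disjunctions at all $p\le1/2$. Some loss is unavoidable for disjunctions: for $p>0.37$ and large $n$, testing the variables one by one is optimal [12]. Recent work on leading constants for thresholds concerns nonadaptive queries, mainly for $k=o(n)$ [3, 8, 13]. In [13], for example, the loss in that setting tends to zero as the permitted threshold tends to infinity.

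We show that for adaptive queries the loss *vanishes at a finite threshold*, at every density. Let $\tau=\min\{t,k-t+1\}$. Our main result, Theorem 13, gives an absolute constant $C$ such that
$$(1+o(1))\log\binom nk$$
queries suffice if $n-k\to\infty$ and $\tau\ge Cn/(n-k)$. Conversely, at constant density $p$ a fixed threshold $t$ with $p^t>1/2$ forces $\Omega(n)$ additional queries. So the threshold from which the bound is attained has order exactly $1/(1-p)$. We also determine the complexity up to a constant factor for all parameters, which answers the question of [14] for a known threshold.

The difficulty is that almost all queries must be balanced with an error tending to zero, although the threshold stays fixed. We balance a query by adding an auxiliary unknown bit of precisely prescribed bias. Such bits must themselves be made from the unknown variables by further queries. The core of the proof is that imperfect bits can be used to make bits that are half as imperfect, with no increase of the threshold.

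Three earlier ideas enter the proof. Splitting a distribution exactly at its median is familiar from Horstein's feedback scheme [9] and from the interval algorithm [7]. The saving that drives the improvement comes from coin weighing [6, 11]. Padding a query with a known number of essential elements is taken from [14]. All our algorithms are deterministic. The constant $C$ is very large, and we give no rate for the $o(1)$ term.

Section 2 contains the notation, a summary of the results, and the lower bounds. Section 3 determines the order of the complexity. Sections 4 and 5 construct the auxiliary bits, and Section 6 proves the main result.

## 2 Preliminaries and basic lower bounds

Let $1\le t\le k<n$. A function in $\mathsf{THR}_t(k)$ is given by a set $S\subseteq\{1,\dots,n\}$ of $k$ *essential* elements. A query is a set $A$, and the answer is 1 iff $|A\cap S|\ge t$. Let $M(n,k,t)$ be the least worst-case number of queries with which a deterministic adaptive algorithm identifies $S$. We write $\log$ for $\log_2$, $H$ for the binary entropy, and
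$$d=n-k,\qquad \tau=\min\{t,k-t+1\},\qquad I=\log\binom nk .$$
Clearly $M(n,k,t)\ge I$.

We use two results of [14]. By Proposition 16 there, $M(n,k,t)=M(n,k,k-t+1)$. Hence we may always assume $t=\tau$, so that $k-t\ge t-1$. Theorem 13 there states that
$$M(n,k,t)\le (k-1)\log\tfrac{n-1}{k-1}+3k-3+\lceil\log(n-k+1)\rceil.$$
The first term is at most $\log\binom{n-1}{k-1}=I-\log(n/k)$, and therefore
$$M(n,k,t)\le I+O(k).\tag{1}$$

Table 1 lists the bounds proved in this paper.

| Conditions | $M(n,k,t)$ | Reference |
|---|---|---|
| $d\to\infty$, $\tau\ge Cn/d$ | $(1+o(1))I$ | Theorem 13 |
| $k/n\to p\in(0,1)$, $\tau$ fixed, $p^\tau>1/2$ | $I+\Omega(n)$ | Corollary 2 |
| all $1\le t\le k<n$ | $\Theta(I+k/\tau)$ | Corollary 4 |
| $d\to\infty$, $d=o(n)$ | $(1+o(1))(I+k/\tau)$ | Corollary 4 |

Table 1: Summary of results

The following argument extends the adversary used in [14] for $k=n-1$.

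**Theorem 1** For every integer $j$ with $0\le j\le k/\tau$,
$$M(n,k,t)\ge j+\log\binom{n-j\tau}{d}.$$

**Proof.** Let $t=\tau$. During the first $j$ queries the adversary answers 0 if the query has fewer than $t$ elements. Otherwise it answers 1 and marks $t$ elements of the query. Every $k$-set containing the marked elements is consistent with these answers. Before the $j$-th query fewer than $k$ elements are marked, so the algorithm cannot stop. After it at least $\binom{n-jt}{d}$ sets are consistent. ∎

**Corollary 2** If $k/n\to p\in(0,1)$, $\tau$ is fixed, and $p^\tau>1/2$, then $M(n,k,t)\ge I+\Omega(n)$.

**Proof.** Choose $0<\eta<p/2$ with $(p-2\eta)^\tau>1/2$, and let $j=\lfloor\eta n/\tau\rfloor$. For large $n$,
$$\binom{n-j\tau}{d}\Big/\binom nd=\prod_{0\le i<j\tau}\frac{k-i}{n-i}\ge(p-2\eta)^{j\tau}.$$
Theorem 1 gives $M(n,k,t)\ge I+j\,(1+\tau\log(p-2\eta))$. ∎

## 3 Few nonessential variables

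**Theorem 3** $M(n,k,t)\le I+k/\tau+O(d+\log n)$.

**Proof.** Let $t=\tau$ and $J=\min\{t,\lceil n/d\rceil\}$. By binary search find the shortest prefix $T$ of $\{1,\dots,n\}$ with answer 1. It contains exactly $t$ essential elements, and its last element is essential. Let $E_0$ and $E_1$ be the sets of elements known to be essential inside and outside $T$.

One query decides whether a nonempty set $A$ of unclassified elements is entirely essential, in each of two cases.

- If $A\cap T=\emptyset$ and $|A|\le|E_0|$, remove $|A|$ elements of $E_0$ from $T$ and add $A$. The answer is 1 iff $A$ is entirely essential.
- If $A\subseteq T$ and $|A|\le|E_1|+1$, remove $A$ from $T$ and add $|A|-1$ elements of $E_1$. The answer is 0 iff $A$ is entirely essential.

A *step of size* $a\le J$ tests $a$ unclassified elements on one side of $T$, or all of them if fewer are left. The step succeeds if they are all essential. Otherwise it finds a new nonessential element with at most $\lceil\log J\rceil$ further queries.

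As long as $a=|E_0|<J$, do the following. Perform steps of size $a$ outside $T$ until $|E_1|\ge a-1$. Then perform steps of size $a$ inside $T$ until $|E_0|\ge\min\{2a,t\}$. Both goals can be reached because $k-t\ge t-1$, and each takes at most one successful step. After at most $\lceil\log J\rceil$ repetitions we have $|E_0|\ge J$.

Now classify everything outside $T$, and then everything inside $T$, with steps of size $J$. In total at most $k/J+O(\log n)$ steps succeed and at most $d$ fail. The theorem follows from $k/J\le k/t+d$ and $d\log J\le d\log(n/d)+d\le I+d$. ∎

**Corollary 4** For all $1\le t\le k<n$ we have $M(n,k,t)=\Theta(I+k/\tau)$. If $d\to\infty$ and $d=o(n)$, then $M(n,k,t)=(1+o(1))(I+k/\tau)$.

**Proof.** Theorem 1 gives the lower bounds $I$ and $\lfloor k/\tau\rfloor$. Since $I\ge\log n$ and $I\ge\min\{k,d\}$, the matching upper bound follows from (1) if $k\le n/2$ and from Theorem 3 otherwise.

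Under the additional assumptions, $d+\log n=o(I)$, which gives the upper bound of the second claim. For the lower bound fix $\alpha\in(0,1)$ and take $j=\lfloor(1-\alpha)k/\tau\rfloor$. Then $\binom{n-j\tau}{d}\ge\alpha^d\binom nd$, so
$$M(n,k,t)\ge I+(1-\alpha)k/\tau-1-d\log(1/\alpha).$$
As $\alpha$ is arbitrary, the claim follows. ∎

## 4 Sources and measurements

In this section and the next we fix $p\in(0,1)$ and consider an arbitrary subset $S$ of a finite set $V$. A *comparison* asks whether $|A\cap S|\ge s$, for a set $A$ and an integer threshold $s$ of our choice. In Section 6 we bound the thresholds and replace comparisons by queries.

Initially all elements are *free*. A procedure may take free elements and hold them. It may later release a held element, which makes it free again, or *settle* it, that is, declare its status correctly and remove it for good. The whole computation stops when a free element is requested and none is left.

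The *charge* of a computation is a product with

- a factor $2$ for each comparison,
- a factor $p$ for each element settled as essential, and
- a factor $1-p$ for each element settled as nonessential.

Our aim is to settle all elements with charge $2^{o(|V|)}$. Probabilities will serve only to choose parameters and to evaluate sums. Every bound on a charge holds for every $S$.

A *variable* consists of a set $D$ of held elements and a known integer *offset* $c$. Its value is $|D\cap S|-c$. One comparison decides whether a sum of variables on disjoint sets reaches a given number. A *bit* $x$ is a pair of variables whose values are known to be $x$ and $1-x$, for an unknown $x\in\{0,1\}$. Thus a bit can be negated. The empty set with offsets $0$ and $-1$ gives constant bits.

**Definition 5** Let $0<\theta<1$ and $\rho>0$. A *$(\theta,\rho)$-source* is a procedure that repeatedly offers a bit and waits for a reply. The reply is either the true value of the bit or the symbol $*$, which returns the bit without information. There must be a constant $B$, independent of $V$, $S$, the replies, and the free elements the source receives, such that at every moment

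(i) the source holds at most $B$ elements, and

(ii) the charge of everything it has done is at most $B\,(e^\rho(1-\theta))^{n_0}(e^\rho\theta)^{n_1}$, where $n_i$ is the number of replies $i$ so far.

We call $\theta$ the *bias* and $\rho$ the *excess*. Negation turns a $(\theta,\rho)$-source into a $(1-\theta,\rho)$-source. Let $\mathcal A(\rho)$ be the statement that $(\theta,\rho)$-sources exist for all $\theta\in(0,1)$. The statement $\mathcal A(1)$ is true: offer the constant 0 if $\theta\le1/2$ and the constant 1 otherwise.

*Until the end of Section 5 we assume $\mathcal A(\rho)$ for some $\rho\in(0,1]$.* We shall deduce $\mathcal A(\rho/2)$.

Each of our procedures uses finitely many copies of sources constructed earlier. Bits that are in use at the same time come from different copies, so their sets are disjoint. The *nominal charge* of a procedure counts its own comparisons and settlements. It also counts a factor $e^{\rho'}(1-\theta)$ or $e^{\rho'}\theta$ for each reply 0 or 1 that the procedure gives to a $(\theta,\rho')$-source, but it ignores the work inside these sources. By (ii), the true charge exceeds the nominal charge by at most a constant factor.

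The work of each new source will be divided into *tasks*. A task has a bounded number of charged actions and receives a bounded number of replies 0 or 1. Only a bounded number of tasks are unfinished at any time. To prove (ii), it therefore suffices to check that the nominal charge of each finished task is at most the product of the factors allowed for the replies it received. In particular, a failed attempt to make a bit must have nominal charge at most 1. Property (i) will be clear from the constructions. Every unbounded loop that prepares an offer will contain a comparison.

The first lemma measures an integer with a loss that does not depend on the number of its possible values.

**Lemma 6** Let the value of a variable $Z$ be known to lie in the finite support of a probability distribution $\pi$. Then $Z$ can be determined with nominal charge at most $e^{4\rho}/\pi(Z)$. Each comparison made directly by this procedure involves $Z$ and at most one bit.

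**Proof.** Choose $\ell$ and positive integers $n_z$, for $z$ in the support, with sum $2^\ell$ and $n_z2^{-\ell}\ge e^{-\rho}\pi(z)$. Label the leaves of a complete binary tree of depth $\ell$ in nondecreasing order, giving $n_z$ leaves the label $z$. Call a node *pure* if all leaves below it have the same label. An impure node *splits* $z$ if $z$ occurs below both of its children. A node splits at most one label.

For each node $v$, working upwards, we define a procedure that finds $Z$ provided that $Z$ is a label below $v$. Its nominal charge will be at most $1/a_v(Z)$. At a pure node nothing is done and $a_v=1$.

Let $v$ be impure, with children $v_0$ and $v_1$. If $v$ splits no label, one comparison of $Z$ selects the correct child. If $v$ splits $z$, take a bit $y$ from a $(\theta,\rho)$-source with
$$\theta=\frac{a_{v_1}(z)}{a_{v_0}(z)+a_{v_1}(z)},$$
and ask whether $Z+y\ge z+1$. If so, then $Z\ge z$ and we continue at $v_1$. Otherwise $Z\le z$ and we continue at $v_0$. If $Z$ turns out to be $z$, the comparison has revealed $y$, and we reply with its value. Otherwise we reply $*$.

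For a label that occurs only below the child $v_i$ we may thus take $a_v=a_{v_i}/2$. For a split label both answers give the same bound, and we may take
$$a_v(z)=e^{-\rho}\,\frac{a_{v_0}(z)+a_{v_1}(z)}2 .$$
By induction, the value at the root is $a(z)=2^{-\ell}\sum_w e^{-\rho j(w)}$. Here $w$ runs over the leaves with label $z$, and $j(w)$ is the number of ancestors of $w$ that split $z$.

The mean of $j(w)$ is at most 3. Indeed, below either child of the highest node splitting $z$, the leaves with label $z$ form an initial or a final segment. At each further node splitting $z$, one child is therefore pure and contains at least half of the leaves with label $z$ below that node. So the mean is at most $1+(1+\frac12+\frac14+\cdots)$. Jensen's inequality gives $a(z)\ge n_z2^{-\ell}e^{-3\rho}\ge e^{-4\rho}\pi(z)$. ∎

We say that a question is answered *with excess* $\sigma$, for a distribution $\pi$ on its possible answers, if the answer $z$ has nominal charge at most $e^\sigma/\pi(z)$.

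Consider a finite decision tree of such questions and a positive distribution $\omega$ on its leaves. Use at each node the conditional distribution induced by $\omega$. The charges then telescope, and reaching a leaf $w$ has nominal charge at most
$$e^{\sigma\,\mathrm{depth}(w)}/\omega(w).\tag{2}$$
Suppose that the tree has depth at most $D$, and that the actions at the leaf $w$ have nominal charge $f(w)$. Taking $\omega$ proportional to $f$, every execution, including these actions, has nominal charge at most
$$e^{\sigma D}\sum_w f(w).\tag{3}$$
Taking $\omega$ proportional to $f(w)e^{\sigma\,\mathrm{depth}(w)}$ gives instead the bound
$$\sum_w f(w)e^{\sigma\,\mathrm{depth}(w)}.\tag{4}$$

The excess can be made much smaller if the answers are allowed to wait. A *job* is a finite decision tree whose questions ask for values of variables, each with a prescribed distribution. Different jobs use disjoint sets of elements.

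**Lemma 7** For every integer $R\ge1$ and every $\varepsilon>0$ there is an $N=N(R,\varepsilon)$ with the following property. Jobs whose variables have values in $\{0,\dots,R\}$ can be served with excess $\varepsilon\rho$ per question, while at most $N$ jobs are kept waiting. Each comparison made directly involves at most $N+1$ variables.

**Proof.** For large $N$ there are $h=\lfloor\varepsilon N/4\rfloor$ subsets of $\{1,\dots,N\}$ such that every vector in $\{0,\dots,R\}^N$ is determined by its sums over these subsets. This is the coin weighing phenomenon [6, 11], and we recall the argument.

Choose the subsets uniformly at random. By Erdős's Littlewood–Offord inequality [5], a vector with $s\ge1$ nonzero entries has sum zero over a random subset with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le\min\{1/2,s^{-1/2}\}$. Distinguish $s\le\sqrt N$ from $s>\sqrt N$. The expected number of nonzero vectors in $\{-R,\dots,R\}^N$ with all $h$ sums zero is at most
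$$(2RN+1)^{\sqrt N}2^{-h}+(2R+1)^NN^{-h/4},$$
which tends to zero.

Whenever $N$ jobs are waiting, let $Z_1,\dots,Z_N$ be the variables they ask for, with distributions $\pi_1,\dots,\pi_N$. Determine the $h$ sums one after another by Lemma 6. Applying (2) to the product distribution, we learn all $Z_i$ with nominal charge at most
$$e^{4\rho h}\prod_i\frac1{\pi_i(Z_i)}\le\prod_i\frac{e^{\varepsilon\rho}}{\pi_i(Z_i)}.$$
Assign the $i$-th factor to the $i$-th job. Jobs that have further questions remain waiting. ∎

For densities near 0 or 1 we need one more kind of question. Put $r=\min\{p,1-p\}$. The *special* elements are the essential ones if $p\le1/2$, and the nonessential ones otherwise. Settling a special element has charge $r$. Let $\nu(A)$ be the number of special elements in $A$.

**Lemma 8** Suppose that $\nu(A)\ge c$ is known, and let $0<u<1/2$. The question whether $\nu(A)>c$ can be answered with excess $10\rho$ for the distribution that gives "yes" the weight $u$.

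**Proof.** Put $v=u/(1-u)$ and $\theta=e^{-5\rho}(1-v)/2$. Take a bit $y$ from a $(\theta,\rho)$-source and ask whether $\nu(A)+y>c$. This is one comparison. For $p>1/2$ it is the negation of $|A\cap S|+(1-y)\ge|A|-c+1$.

If the answer is no, then $\nu(A)=c$ and $y=0$. If it is yes, determine $y$ by Lemma 6 with $\pi(0)=v$ and $\pi(1)=1-v$. In all cases reply with the value of $y$.

If $y=1$, the attempt has nominal charge at most $2e^{5\rho}\theta/(1-v)=1$. We count it as a separate task and start again. If the answer was yes and $y=0$, then $\nu(A)>c$.

The inequality $1-s/\gamma\le\gamma(1-s)$ holds for $0\le s\le1/2$ and $\gamma\ge1$. It gives $2(1-\theta)\le e^{5\rho}(1+v)=e^{5\rho}/(1-u)$. So the two conclusions have nominal charges at most $2e^\rho(1-\theta)\le e^{6\rho}/(1-u)$ and $2e^{5\rho}(1-\theta)/v\le e^{10\rho}/u$. ∎

## 5 Construction of better sources

We reduce the excess first for rational biases with a fixed denominator, then for all biases away from 0 and 1, and finally for the remaining biases.

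**Lemma 9** Let $b\ge2$ be an integer and $0<\varepsilon\le1$. For $\theta=j/b$ with $0<j<b$ there is a $(\theta,\varepsilon\rho)$-source whose bits have offsets at most $b/(1-p)$. It uses Lemma 7 only with parameters depending on $b$ and $\varepsilon$.

**Proof.** We distinguish two cases, according to a constant $r_0=r_0(b,\varepsilon)>0$ that is fixed in the first of them.

*Case 1: $r<r_0$.* Let $\gamma=\gamma(b,\varepsilon)\le1/32$ be a positive constant specified below. Let $g=b^K$ be the largest power of $b$ with $gr\le\gamma$. By choosing $r_0$ small, we may assume that $K$ exceeds any given function of $b$ and $\varepsilon$. Put
$$P_0=(1-r)^g,\qquad P_1=gr(1-r)^{g-1},\qquad P_2=1-P_0-P_1.$$
Then $\gamma/(2b)\le P_1\le gr$ and $P_2\le\gamma P_1$.

*Using a set with one special element.* Suppose that we hold a set $G$ with $|G|=g$ and $\nu(G)=1$. Choose $D\subset G$ with $|D|=\theta|G|$ and offer the bit $\nu(D)$, whose negation is $\nu(G\setminus D)$. For $p>1/2$ this is a bit because
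$$\nu(D)=|(G\setminus D)\cap S|-(|G\setminus D|-1).$$
The offsets are 0 if $p\le1/2$, and at most $g\le1/(1-p)$ otherwise. After the reply $*$ we repeat the offer, here and in all later constructions. After a reply 0 or 1 we continue with the part that contains the special element. Divisibility allows us to do this for $K$ replies.

The remaining part has size $g'=g\Pi$, where $\Pi$ has a factor $1-\theta$ for each reply 0 and a factor $\theta$ for each reply 1. We claim that its special element can be found with nominal charge at most $e^{12\rho}g'$.

For $\rho>1/10$, ordinary binary search is enough. Otherwise divide the part into blocks whose sizes are distinct powers of two. Determine their counts by Lemma 6, largest first, until the right block is found. Binary search in that block has charge equal to its size. Each block contains more than half of what remains. With $x=e^{4\rho}\le3/2$, the bound (4) is therefore at most $g'\sum_{i\ge1}(x/2)^i\le g'x^3$, as claimed.

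After all of $G$ has been settled, the nominal charge of this use of $G$ is at most $e^{12\rho}P_1\Pi$. Since $12\le\varepsilon K/2$, it remains to produce $G$ by repeated attempts such that
$$\text{a failure has nominal charge}\le1,\qquad\text{a success has nominal charge}\le e^{\varepsilon K\rho/2}/P_1.\tag{5}$$

*Producing $G$ when $K\rho\ge5/\varepsilon$.* Take $2^i$ blocks of $g$ free elements, where $1\le2^igr<2$. Ask whether they contain a special element. If not, settle them all, with total charge at most $2/e$.

Otherwise find a block $G$ with $\nu(G)\ge1$ by $i$ halvings, release the other blocks, and ask whether $\nu(G)\ge2$. If not, we have succeeded, with charge $2^{i+2}\le8/P_1\le e^{\varepsilon K\rho/2}/P_1$. If so, find and settle two special elements by binary search and release the rest. The charge is then at most $2^{i+2}(2g)^2r^2\le32gr\le1$. This proves (5).

*Producing $G$ when $K\rho<5/\varepsilon$.* We first describe how to dispose of an ordered set $G$ of size $g$ with $\nu(G)\ge2$. Find its first special element and then its second. Settle all elements up to the second, and release the others. The charges $f$ of the possible settlements sum to $P_2$.

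Each of the two searches maintains an interval $L$ of possible positions. If $|L|\ge8$, ask by Lemma 8 whether the first $\lfloor|L|/8\rfloor$ positions contain a special element. If $|L|<8$, examine single elements by Lemma 6.

We have to check that Lemma 8 applies when $\omega$ is proportional to $f$. In the first search, the weight of position $i$ is proportional to $g-i$, up to a factor $32/31$. In the second search the weights are equal up to that factor. So we always have $u\le\frac18\cdot2\cdot\frac{32}{31}<\frac12$. The depth is $O(\log g)\le C_1K$ with $C_1=C_1(b)$. By (3), disposal has nominal charge at most $e^{10C_1K\rho}P_2$.

Now define
$$\pi_0=e^{20\rho}P_0,\qquad \pi_2=e^{(20+10C_1K)\rho}P_2,\qquad \pi_1=1-\pi_0-\pi_2.$$
As $K\rho<5/\varepsilon$, we have $\pi_2\le(1+C_2K\rho)P_2$ for some $C_2=C_2(b,\varepsilon)$. Fix $\gamma=\min\{1/32,\ \varepsilon/(40C_2)\}$. For large $K$,
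$$\pi_1\ge P_1-40\rho-\gamma C_2K\rho P_1\ge(1-\varepsilon K\rho/20)P_1\ge\tfrac34P_1 .$$
Moreover, $\pi_2\le\gamma(1+5C_2/\varepsilon)P_1<\pi_1$ and $\pi_1+\pi_2\le1-P_0<1/2$.

An attempt takes a set $G$ of $g$ free elements. It asks whether $\nu(G)>0$ and, if so, whether $\nu(G)>1$. We give the three outcomes the weights $\pi_0,\pi_1,\pi_2$. The inequalities above show that Lemma 8 applies to both questions.

If $\nu(G)=0$ we settle $G$, and if $\nu(G)\ge2$ we dispose of it. By (2), both failures have nominal charge at most 1. A success has nominal charge at most $e^{20\rho}/\pi_1\le e^{20\rho+\varepsilon K\rho/10}/P_1$. For large $K$ this proves (5).

*Case 2: $r\ge r_0$.* Put
$$P=\binom bjp^j(1-p)^{b-j}\ge r_0^b.$$
We use Lemma 7 with $R=b$ and excess $\sigma=\varepsilon\rho\,r_0^b/(5(b+1))$.

A production job takes a group of $b$ free elements and asks how many of them are essential. If the number is $j$, the group is put in stock. Otherwise the job determines and settles all $b$ elements. The settlement charges $f(w)$ of the failure leaves sum to $1-P$.

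Give each failure leaf the weight $\omega(w)=e^{(b+1)\sigma}f(w)$. By (2), a failure then has nominal charge at most 1. The weight left for success is at least $P-2(b+1)\sigma\ge Pe^{-4(b+1)\sigma/P}$. So a success has nominal charge at most $e^{\sigma+4(b+1)\sigma/P}/P$.

When a bit is needed and the stock is empty, start production jobs until the stock is nonempty. Since at most $N$ jobs wait, the stock stays bounded. Offer the first element of a stocked group. Its negation is the rest of the group with offset $j-1$.

After a reply 0 or 1, a second job determines the rest of the group and settles all of it. By (3), this job has nominal charge at most $e^{b\sigma}P(1-\theta)$ or $e^{b\sigma}P\theta$, respectively. The whole life of the group is one task, and its excess is at most $5(b+1)\sigma/P\le\varepsilon\rho$. ∎

The next construction adjusts a rational bias continuously. It uses two of the old bits, whose excess is still $\rho$. They enter only through a large majority vote, so that they can usually be returned without being determined.

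**Lemma 10** For every $\theta\in[\frac1{800},\frac{799}{800}]$ there is a $(\theta,\rho/20)$-source.

**Proof.** Let $F$ have the binomial distribution with parameters $2m-3$ and $1/2$. Its largest point probability is $\beta=\Pr[F=m-1]=\Pr[F=m-2]$, and $\beta'=\Pr[F=m-3]$ is smaller. Fix $m$ with $56\beta\le1/40$, and put $\varepsilon=1/(160m)$. For $a\in(0,1)$ let
$$\mu(a)=\beta-a(1-a)(\beta-\beta').$$

We claim that there is an even constant $b$ such that every $\theta$ in our range can be written as
$$\theta=\alpha+2\alpha(1-\alpha)\mu(a),\qquad \alpha=j/b,\quad 0<j<b,\quad 0<a<1.\tag{6}$$
To see this, fix $\mu^*$ in the interior of the range of $\mu$. The equation $\theta=\alpha+2\alpha(1-\alpha)\mu^*$ has a real solution in $[\theta/2,\theta]$. These solutions stay in a compact subset of $(0,1)$. If $b$ is large, rounding the solution to a multiple of $1/b$ therefore leaves $(\theta-\alpha)/(2\alpha(1-\alpha))$ in the range of $\mu$, uniformly in $\theta$. This proves the claim.

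A task takes $2m+1$ bits:

- from Lemma 9, bits $x,x'$ of biases $\alpha,1-\alpha$, and $2m-3$ bits of bias $1/2$ with sum $F$;
- from $\mathcal A(\rho)$, bits $y,y'$ of biases $a,1-a$.

It asks whether their sum is at least $m+1$. If not, it negates all bits and exchanges the names $x,x'$ and the names $y,y'$. This preserves the list of biases. So in either case we hold bits as listed that satisfy
$$E:\quad x+x'+y+y'+F\ge m+1 .$$
We offer $x$.

Let $\Pr$ refer to independent bits with the listed biases. By symmetry, $\Pr[E]=1/2$. The sum $U=y+y'+F$ is symmetric about $m-\frac12$, and $\Pr[U=m-1]=\Pr[U=m]=\mu(a)$. By (6),
$$\Pr[x=1,E]=\alpha\big(\tfrac12+(1-\alpha)\mu(a)\big)=\theta/2,\qquad \Pr[x=0,E]=(1-\theta)/2 .$$

After the reply $\xi\in\{0,1\}$ we start a job, served by Lemma 7 with excess $\varepsilon\rho$. It determines $x'$ and the bits of bias $1/2$. If $x+x'+F\ge m+1$, it replies $*$ for $y$ and $y'$. Otherwise it determines these two bits as well. All determined values, including $x$, are reported to their sources. The tree contains only outcomes consistent with $E$, so its leaves partition the event $\{x=\xi\}\cap E$.

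The bits $y,y'$ are determined only if $x+x'+F\in\{m-1,m\}$. Given $x=\xi$, this has probability at most $2\beta$, whereas $E$ has probability at least $\Pr[U\ge m+1]\ge1/4$. Also $e^{2\rho}-1\le7\rho$. The nominal charges of the replies at the leaves therefore satisfy
$$\sum_w f(w)\le e^{2m\varepsilon\rho}\,(1+8\beta\cdot7\rho)\,\Pr[x=\xi,E].$$
The depth is at most $2m$. By (3), the task, including its first comparison, has nominal charge at most
$$2\Pr[x=\xi,E]\;e^{(4m\varepsilon+56\beta)\rho}\le2\Pr[x=\xi,E]\;e^{\rho/20}.$$
This is the required bound for both values of $\xi$. ∎

For extreme biases we spread the excess of one old bit over eight new bits.

**Proposition 11** For $0<\rho\le1$, $\mathcal A(\rho)$ implies $\mathcal A(\rho/2)$.

**Proof.** By Lemma 10 and negation, we may assume $\theta<1/800$. Put
$$\delta=e^{-4\rho}\theta,\qquad W=1-e^{-2\rho}/2,\qquad z_i=z(1-\delta)^{i-9}\quad(1\le i\le8),$$
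where $z>0$ is determined by
$$\prod_{i=1}^8(1+z_i)^{-1}=W(1-\delta)^8.$$
The right-hand side lies in $[0.49,0.94]$, and $z\le z_i\le1.02z$. Hence $z$ and all $z_i$ lie in $[1/200,1/10]$. In particular, $\delta/z<1$.

A task takes bits $x_1,\dots,x_8$ of biases $z_i/(1+z_i)$ from Lemma 10, and a bit $y$ of bias $1-\delta/z$ from $\mathcal A(\rho)$. It asks whether $x_1+\dots+x_8+y\ge2$.

The answer is no exactly in the following cases, whose probabilities we compute for independent bits.

- All $x_i$ are 0. This has probability $W(1-\delta)^8$.
- One $x_i$ is 1 and the other eight bits are 0. For a given $i$ this has probability $W(1-\delta)^8z_i\delta/z=W\delta(1-\delta)^{i-1}$.

These probabilities sum to $W$.

If the answer is yes, a job determines and reports all nine bits, and we start a new task. The job is served by Lemma 7 with excess $\rho/20$. By (3), the failed task has nominal charge at most
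$$2(1-W)\,e^{9\rho/20+8\rho/20+\rho}\le1 .$$

If the answer is no, offer $x_1,x_2,\dots$ in turn, until a reply is 1 or eight replies are 0. Note that $2W\le e^{2\rho}$. If all eight replies are 0, report them and reply $*$ for $y$. The nominal charge of the task is then at most
$$2We^{8\rho/20}(1-\delta)^8\le\big(e^{0.3\rho}(1-\delta)\big)^8 .$$
If $x_i=1$, all nine bits are known and we report them. The nominal charge is then at most
$$2We^{8\rho/20+\rho}\,\delta(1-\delta)^{i-1}\le\theta(1-\delta)^{i-1}.$$
Since $1-\delta\le1-\theta+4\rho\theta\le e^{\rho/100}(1-\theta)$, both bounds are within the allowance of a $(\theta,\rho/2)$-source. ∎

## 6 Threshold functions of arbitrary density

We first treat the model in which the threshold may be chosen for each comparison. The size of $S$ need not be known here.

**Theorem 12** There is an absolute constant $C_0$ with the following property. For all $p\in(0,1)$ and $\varepsilon>0$ there are a constant $B'$ and a deterministic algorithm that identifies every subset $S$ of every finite set $V$ with at most
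$$(1+\varepsilon)\Big(|S|\log\frac1p+|V\setminus S|\log\frac1{1-p}\Big)+B'$$
comparisons, all with thresholds at most $C_0/(1-p)$.

**Proof.** Start from $\mathcal A(1)$ and apply Proposition 11 repeatedly. This gives a $(1/2,\rho)$-source with $\rho$ as small as we wish. Run this source, determine each offered bit by one comparison, and reply with its value.

Consider a moment at which $T$ comparisons have been made in total, including those inside the source. Our own comparison and the factor allowed for the corresponding reply multiply to $e^\rho$. There have been at most $T$ replies, so the total charge is at most $2Be^{\rho T}$. Every element is settled at most once, and correctly. Hence
$$2^T\,p^{|S|}(1-p)^{|V\setminus S|}\le2Be^{\rho T}.$$
For small $\rho$ this gives a bound on $T$ of the required form.

The computation cannot go on forever without comparisons, so it stops for lack of a free element. At most $B$ elements are unsettled at that point, and we compare each of them with threshold 1.

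It remains to bound the thresholds independently of the number of iterations. The numbers $m$ and $b$ in Lemma 10 are absolute constants, and so are all values of $N$ with which Lemma 7 is used. Lemma 10 and Proposition 11 only pass on bits that they have received, possibly negated. So every bit, at every level of the iteration, is a constant or a bit made in Lemma 9, up to negation. Its offsets are at most $b/(1-p)$.

The other variables that are measured are single elements, groups of $b$ elements, and blocks with at most one special element in Case 1 of Lemma 9. Their offsets obey the same bound, and their values are at most $b$. A comparison of variables involves a bounded number of them, so its threshold is $O(1/(1-p))$.

The remaining comparisons occur in Case 1 of Lemma 9. They compare $\nu(A)$, possibly increased by one bit, with 1 or 2, where $|A|\le2/r$. Their thresholds are $O(1)$ if $p\le1/2$ and $O(1/(1-p))$ otherwise. ∎

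**Theorem 13** There is an absolute constant $C$ such that
$$M(n,k,t)=(1+o(1))\log\binom nk$$
for every sequence of parameters $1\le t\le k<n$ with $n-k\to\infty$ and $\min\{t,k-t+1\}\ge Cn/(n-k)$.

**Proof.** Let $C=2C_0$ and $t=\tau$. By passing to subsequences, we may assume that $k/n\to p\in[0,1]$. If $p=0$, then $k=o(I)$ and (1) applies. If $p=1$, then $k/t\le d/C=o(I)$ and Corollary 4 applies.

Let $0<p<1$ and $J=\lfloor C_0/(1-p)\rfloor$. For large $n$ we have $t\ge J$. As in Theorem 3, find a prefix $T$ with exactly $t$ essential elements. For $A\subseteq T$, the query $T\setminus A$ has answer 0 iff $A$ contains an essential element. So $J$ binary searches find $J$ essential elements of $T$.

Apply Theorem 12 to the complement of $T$. A comparison of $A$ with a threshold $s\le0$ needs no query. For $1\le s\le J$, remove $s$ known essential elements from $T$, add $A$, and query the resulting set. The answer is 1 iff $|A\cap S|\ge s$.

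We now know $k-t\ge t-1$ essential elements outside $T$. Apply Theorem 12 to $T$. This time a comparison of $A$ with threshold $s$ is simulated by adding $t-s$ of these elements to $A$.

For fixed $p$ and $\varepsilon$, the total number of queries is at most
$$(1+\varepsilon)\Big(k\log\frac1p+d\log\frac1{1-p}\Big)+O(\log n)=(1+\varepsilon+o(1))H(p)n .$$
Since $I=(1+o(1))H(p)n$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

For $p\in(0,1)$ let $t_c(p)$ be the least positive integer such that every fixed $t\ge t_c(p)$ satisfies $M(n,\lfloor pn\rfloor,t)=(1+o(1))H(p)n$.

**Corollary 14** The number $t_c(p)$ exists for every $p\in(0,1)$, and
$$\frac1{2(1-p)}\le t_c(p)\le\Big\lceil\frac C{1-p}\Big\rceil .$$
In particular, the threshold $\lceil2C\rceil$ attains the information theoretic bound asymptotically at every density $p\in(0,1/2]$.

**Proof.** The upper bound follows from Theorem 13. The lower bound is trivial for $p\le1/2$. For $p>1/2$, Corollary 2 gives $t_c(p)\log(1/p)\ge1$, and convexity gives $\log(1/p)\le2(1-p)$. ∎

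**Remark.** We have not determined the smallest threshold that serves all densities $p\le1/2$. By [12] it is at least 2. The exact value of $t_c(p)$ also remains open.
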